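\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newcommand{\NSI}{\textsc{NC-Impute}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\Des}{\textsc{Descend}}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Matrix Completion with Nonconvex Spectral Penalties:\\ Acceleration and Finite Time Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of spectral thresholding operations needed to reach an $\epsilon$-accurate stationary point in matrix completion with a nonconvex penalty. Mazumder, Saldana and Weng showed that their algorithm \NSI{} needs at most $V/\epsilon$ of them, where $V$ is the decrease in the objective. We give an inertial version that needs $O((V/\epsilon)^{1/2+\eta})$, for any fixed $\eta>0$. The rate after $K$ operations thus improves from $K^{-1}$ to nearly $K^{-2}$, and to nearly $K^{-4}$ when the initial sublevel set is bounded. These are the exponents of accelerated methods for convex problems. The constant depends only on $\eta$, the size of the matrix and the family of penalties. The main bound assumes nothing about the data or the missing pattern, and it covers the MC+, SCAD, $\ell_\gamma$, log and rank penalties. For semialgebraic penalties we also prove a rate $K^{-1-\delta}$ for \NSI{} itself, uniformly over bounded inputs. An example shows that $\delta$ must tend to zero as the matrix grows, so that a dimension-free gain in the exponent requires changing the algorithm.
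\end{abstract}

\section{Introduction}\label{sec1}

In matrix completion one observes the entries of an $m\times n$ matrix $Y$ on a set $\Omega$ and predicts the others with a low-rank fit. To reduce the bias of the nuclear norm, Mazumder, Saldana and Weng~\cite{MSW} consider the problem
\begin{equation}\label{prob}
\min_X\ f(X):=\frac12\|\PO(X-Y)\|_F^2+\sum_i P(\sigma_i(X);\lambda,\gamma),
\end{equation}
where $\PO$ zeroes the entries outside $\Omega$ and $P$ is a nonconvex penalty on the singular values. Write $\PO^\perp=I-\PO$. For a parameter $\ell\ge0$, their algorithm \NSI{} replaces $X$ by
\begin{equation}\label{update}
X^+\in\argmin_Z\ F_\ell(Z;X):=f(Z)+\frac12\|\PO^\perp(Z-X)\|_F^2+\frac\ell2\|Z-X\|_F^2 .
\end{equation}
This amounts to thresholding the singular values of $\widetilde X=X-\PO(X-Y)/(1+\ell)$. Let $\nu$ be the modulus of strong convexity of $F_\ell(\cdot\,;X)$, with $\nu=0$ if this function is not strongly convex. It does not depend on $X$, and is denoted $\nu^\dagger(\ell)$ in~\cite{MSW}. As in their Definition~1, $X$ is an \emph{$\epsilon$-accurate stationary point} if it has an update $X^+$ with
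\[
\Delta(X;X^+):=\frac{\nu+\ell}{2}\|X^+-X\|_F^2+\frac12\|\PO^\perp(X^+-X)\|_F^2\le\epsilon .
\]
The finite time guarantee for \NSI{} is \cite[Proposition~7]{MSW}:
\begin{equation}\label{old}
\min_{1\le k\le K}\Delta(X_k;X_{k+1})\le\frac{f(X_1)-\hat f}{K},
\end{equation}
where $\hat f$ is the infimum of the objective values along the iteration. Accuracy $\epsilon$ therefore costs $O(1/\epsilon)$ thresholdings. Our aim is to lower this exponent in the same generality.

The improvements of \eqref{old} that we know of need further hypotheses. If the iterates have a limit point, the Kurdyka--\L ojasiewicz theory shows that they have finite length~\cite{Kur,ABS}, which gives $o(\epsilon^{-1/2})$ iterations on each such instance. Josz~\cite{Josz} obtains uniform length bounds for the gradient method when the continuous trajectories are bounded. Wen et al.~\cite{Wen} prove eventual linear convergence for \eqref{prob} with discontinuous thresholding, under conditions at the limit. However, the MC+, SCAD and rank penalties are bounded, and a limit point need not exist (Section~\ref{sec4}). Gradient trajectories that go to infinity have been studied asymptotically~\cite{DG,DJK}; our concern is with finite time bounds that are uniform in the data.

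Momentum has been used for \eqref{prob} by Yao et al.~\cite{Yao}, with a guarantee of the same order as \eqref{old}. For smooth nonconvex functions, the accelerated methods of~\cite{CDHS,JNJ,LiLin} bring the squared gradient norm below $\epsilon$ in about $\epsilon^{-7/8}$ steps. They require a Lipschitz Hessian, which is unavailable here because thresholding functions have kinks or jumps. With only a Lipschitz gradient, the order $1/\epsilon$ is optimal in the oracle model~\cite{CDHS2}, and fixing the dimension does not by itself remove this barrier~\cite{FD}. We replace higher order smoothness by a property that all the usual penalties have: definability in an o-minimal structure.

\subsection{Contributions and Outline}

\begin{itemize}
\item We give a deterministic inertial version of \NSI{} that finds an $\epsilon$-accurate stationary point with $O(\epsilon^{-1/2-\eta})$ thresholdings, for any fixed $\eta>0$ (Theorem~\ref{main}). The same algorithm needs $O(\epsilon^{-1/4-\eta})$ thresholdings when the initial sublevel set is bounded. Both of the general exponents above, $1$ and $1/2$, are thus essentially halved.
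\item For the unmodified algorithm and a semialgebraic penalty, we improve the order in \eqref{old} to $K^{-1-\delta}$, uniformly over bounded data and starting points (Theorem~\ref{plain}). The iterates may diverge.
\item We give an $n\times n$ instance on which \NSI{} needs at least a constant times $\epsilon^{-1+2/(n+1)}$ iterations. On that instance, any descent method with bounded steps needs at least a constant times $\epsilon^{-1/2+1/(n+1)}$ steps (Theorem~\ref{lower}).
\end{itemize}

These results concern exponents. Unlike the constant in \eqref{old}, our constants depend on $m$ and $n$, and we do not estimate them.

Section~\ref{sec2} interprets thresholding as a gradient step and proves the geometric estimate on which the acceleration rests. Section~\ref{sec3} describes and analyzes the algorithm. Section~\ref{sec4} gives the lower bounds, and Section~\ref{sec5} lists open questions. The proof of Theorem~\ref{plain} is in Section~\ref{sec6}.

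\paragraph{Notation:} We often write $|\cdot|$ for the Frobenius norm. We write $\ip{\cdot}{\cdot}$ for the associated inner product and $P(\sigma)$ for $P(\sigma;\lambda,\gamma)$. A dot denotes differentiation along a curve. The positive constants $C$ and $c$ may change from line to line.

\section{Spectral Thresholding Operators as Gradient Steps}\label{sec2}

Throughout, $P:[0,\infty)\to[0,\infty)$ is lower semicontinuous, and $(\sigma,\lambda,\gamma)\mapsto P(\sigma;\lambda,\gamma)$ is definable in an o-minimal expansion of the real field. The MC+, SCAD and rank families are semialgebraic. The $\ell_\gamma$ and log families are definable in the real exponential field, which is o-minimal~\cite{Wil}. So every penalty family listed in~\cite{MSW} is allowed.

Let $A=\sqrt\ell\,\PO+\sqrt{1+\ell}\,\PO^\perp$, and let $\HH$ be its range. Then $F_\ell(Z;X)=f(Z)+\frac12|AZ-AX|^2$. The inequality $F_\ell(X;X)-F_\ell(X^+;X)\ge\frac\nu2|X^+-X|^2$ gives, as in~\cite{MSW},
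\begin{equation}\label{sandwich}
\tfrac12|A(X^+-X)|^2\le\Delta(X;X^+)\le f(X)-f(X^+).
\end{equation}
For $x\in\HH$, define the Moreau-type envelope and its set of gradients by
\begin{equation}\label{env}
h(x)=\min_Z\Big\{f(Z)+\tfrac12|AZ-x|^2\Big\},\qquad
G(x)=\{x-AZ:\ Z\text{ attains the minimum}\}.
\end{equation}
Since $x=AX$ for some $X$, one thresholding yields a minimizer $Z$, the value $h(x)$ and an element of $G(x)$. Clearly $h(AX)\le f(X)$. Using a minimizer for $x$ as a competitor for $x'$, we obtain
\begin{equation}\label{majh}
h(x')\le h(x)+\ip{g}{x'-x}+\tfrac12|x'-x|^2\qquad(g\in G(x)).
\end{equation}
In the variable $x_k=AX_k$, \NSI{} reads $x_{k+1}=x_k-g_k$ with $g_k\in G(x_k)$. The function $h$ need not be differentiable.

Call $\psi=h+Q$ \emph{admissible} if $Q$ is a quadratic polynomial on $\HH$ with Hessian $\mu I$, where $0\le\mu\le1/8$. Put $G_\psi=G+\nabla Q$. Then
\begin{equation}\label{maj}
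\psi(x')\le\psi(x)+\ip{g}{x'-x}+|x'-x|^2\qquad(g\in G_\psi(x)).
\end{equation}

\subsection{Properties of the Envelope}

Sets described by first order formulas in definable data are definable. Hence, for each of the finitely many $\Omega$, the pairs $(\psi,G_\psi)$ form one definable family, with parameters $Y,\lambda,\gamma,\ell$ and the coefficients of $Q$. We use two standard facts~\cite{vdD}.
\begin{itemize}
\item[(D1)] From a definable family of nonempty sets one can select elements definably in the parameters.
\item[(D2)] For a definable family of maps $z:S\to\mathbb R^d$ with $S\subset\mathbb R$, there is an $N$ such that each $S$ splits into at most $N$ points and open intervals, with every coordinate of $z$ monotone and $C^1$ on each interval. In particular, if $z$ takes values in a ball of radius $\rho$, then $\int_S|\dot z|\le 2dN\rho$.
\end{itemize}
We also need a chain rule. If $x(s)$ and $u(s)=\psi(x(s))$ are differentiable at $s$, then
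\begin{equation}\label{chain}
\dot u(s)=\ip{g}{\dot x(s)}\qquad\text{for every }g\in G_\psi(x(s)).
\end{equation}
Indeed, take $x=x(s)$ and $x'=x(s')$ in \eqref{maj}. The difference of the two sides is minimal at $s'=s$, so its derivative vanishes there.

\subsection{Values at Which Momentum Can Stall}

Let $E>0$, $\Theta\ge1$, and let $T$ be a positive integer. We call $y$ an \emph{$(E,T,\Theta)$-trap} of $\psi$ if there are points $y_0=y,y_1,\dots,y_{T-1}$ and vectors $g_t\in G_\psi(y_t)$ such that
\begin{equation}\label{trap}
|\psi(y_t)-\psi(y)|\le10E,\qquad |y_{t+1}-y_t|\le5\Theta\sqrt E,\qquad \Big|\sum_{t\in I}g_t\Big|\le6\sqrt E
\end{equation}
for all $t$ in range and every set $I$ of consecutive indices. We will see that an inertial run which fails to lower $\psi$ by $E$ must have started at a trap.

The gradient at a trap need not be small enough for our purposes; only long averages of gradients are. Still, traps have few distinct values. The next result is a quantitative Sard theorem in the spirit of Yomdin~\cite{Yom}, proved by selecting one point at each level, as in~\cite{Kur}. Averages of nearby gradients go back to Goldstein~\cite{Gold}. A single average over the whole sequence would lose a factor $T$, so we average in $D$ nested layers and lose only $T^{1/D}$.

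\begin{proposition}\label{sard}
For each integer $D\ge1$ there is a constant $C$, depending only on $m,n,D$ and the penalty family, with the following property. Let $\psi$ be admissible, and let $T=b^D$ for an integer $b\ge1$. Consider a collection of $(E,T,\Theta)$-traps that lie in a ball of radius $\rho$ and whose $\psi$-values differ pairwise by at least $E$. Its size is at most
\[
C\Big(\frac{\rho}{T\sqrt E}+b\,\Theta\Big).
\]
\end{proposition}

\begin{proof}
Put $p=mn+2$. We define sets $\mathcal Z_0,\dots,\mathcal Z_D\subset\HH\times\mathbb R\times\HH$, beginning with
\[
\mathcal Z_0=\{(x,\psi(x),g):\ g\in G_\psi(x),\ |g|\le6\sqrt E\}.
\]
For $i\ge1$, a triple $(x,u,g)$ belongs to $\mathcal Z_i$ if $|g|\le6\sqrt E\,b^{-i}$ and there are triples $(x_k,u_k,g_k)\in\mathcal Z_{i-1}$ and weights $w_k\ge0$, $k=1,\dots,p$, with
\[
\sum_kw_k=1,\qquad (u,g)=\sum_kw_k(u_k,g_k),\qquad |x_k-x|\le5\Theta\sqrt E\,b^i,\qquad |u_k-u|\le20E .
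\]
Regard $E,b,\Theta$, and the center and radius of the ball, as additional real parameters. Since $p$ and $D$ are fixed, each $\mathcal Z_i$ is a definable family. Constants obtained from (D2) below are therefore independent of all parameters.

\emph{Step 1: traps give points of $\mathcal Z_D$.} Take a sequence satisfying \eqref{trap}, and cut $\{0,\dots,T-1\}$ into consecutive blocks of length $b^i$. To each block attach its first point $y_t$, its average of $\psi(y_t)$, and its average of $g_t$. We claim that this triple lies in $\mathcal Z_i$. This is clear for $i=0$. For $i\ge1$, the pair of averages is the mean of the corresponding pairs of the $b$ sub-blocks. By Carath\'eodory's theorem it is a convex combination of at most $p$ of them. The required inequalities follow from \eqref{trap}. Taking $i=D$, we see that the value of any trap in the ball is within $10E$ of the set
\[
S=\{u:\ (x,u,g)\in\mathcal Z_D\text{ for some $x$ in the ball and some $g$}\}.
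\]

\emph{Step 2: an approximate chain rule.} We show by induction on $i$ that every definable family of curves $s\mapsto(x,u,g)\in\mathcal Z_i$ admits a constant $C$ such that
\begin{equation}\label{approx}
\int\big|\dot u-\ip{g}{\dot x}\big|\,ds\le C\,b\,\Theta E .
\end{equation}
The curves need not be continuous, and the integrals are taken over the intervals provided by (D2). For $i=0$ the integrand vanishes, by \eqref{chain}. For $i\ge1$, use (D1) to select $w_k$ and $(x_k,u_k,g_k)$ definably in $s$ and the parameters. Since $\sum_k\dot w_k=0$, at all but finitely many $s$ we have
\[
\dot u-\ip{g}{\dot x}=\sum_kw_k\big(\dot u_k-\ip{g_k}{\dot x_k}\big)+\sum_kw_k\ip{g_k}{\dot x_k-\dot x}+\sum_k\dot w_k\,(u_k-u).
\]
The first sum is controlled by the induction hypothesis. In the second, $|g_k|\le6\sqrt E\,b^{1-i}$, while (D2) applied to $x_k-x$ gives $\int|\dot x_k-\dot x|\le C\Theta\sqrt E\,b^i$. In the third, $|u_k-u|\le20E$ and $\int|\dot w_k|\le C$. This proves \eqref{approx}.

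\emph{Step 3: the size of $S$.} For $u\in S$, select $(x(u),u,g(u))\in\mathcal Z_D$ definably, with $x(u)$ in the ball. Along this curve $\dot u=1$. By \eqref{approx} and (D2),
\[
\operatorname{Leb}(S)\le\int_S|1-\ip{g}{\dot x}|+\int_S|g|\,|\dot x|\le C\,b\,\Theta E+C\rho\sqrt E/T .
\]
The set $S$ has at most $N$ components, with $N$ independent of the parameters. Its $10E$-neighborhood therefore contains at most $\operatorname{Leb}(S)/E+21N$ points that are pairwise at least $E$ apart.
\end{proof}

\section{The Accelerated \NSI{} Algorithm}\label{sec3}

The algorithm has two parts. The inner part, Algorithm~\ref{alg1}, is an undamped form of Nesterov's iteration~\cite{Nes}, which we analyze through its mechanical energy, as in~\cite{JNJ}. Without convexity a fixed extrapolation can create energy, so the extrapolation length is found by bisection. Bisection for a momentum parameter appears in~\cite{HSS}. Our weight $e^{-\theta}$ is a deterministic counterpart of the exponential random scaling in~\cite{Even,ZC}.

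\begin{algorithm}[htb!]
\caption{$\Run(\psi,y,E)$, with $T$ steps}\label{alg1}
\begin{itemize}
\item[1.] Set $\Theta=\log(6T)$, $\tau=E/(2T)$, $z_0=y$ and $v_0=0$.
\item[2.] For $t=0,\dots,T-1$:
\begin{itemize}
\item[(a)] Let $\chi(\theta)=e^{-\theta}\big(\psi(z_t+\theta v_t)-\psi(z_t)-\tau\big)$. Evaluate $\chi$ at both ends of $[\theta_-,\theta_+]=[0,\Theta]$. Bisect, always keeping a half with $\chi(\theta_+)\ge\chi(\theta_-)$, until $\theta_+-\theta_-\le1/(10T)$.
\item[(b)] Set $y_t=z_t+\theta_-v_t$ and take $g_t\in G_\psi(y_t)$.
\item[(c)] Set $z_{t+1}=y_t-g_t/2$ and $v_{t+1}=v_t-g_t/2$. Evaluate $\psi(z_{t+1})$.
\end{itemize}
\item[3.] As soon as any point evaluated in Step 2 has $\psi$-value at most $\psi(y)-E$, return that point; the run \emph{succeeds}. If this never happens, the run \emph{stalls}.
\end{itemize}
\end{algorithm}

The outer part, Algorithm~\ref{alg2}, responds to a stalled run by adding a proximal term and asking for a smaller decrease. Accumulating proximal terms of increasing strength is borrowed from convex optimization~\cite{AZ}. Here it keeps the starting points of the runs in a small ball, so that Proposition~\ref{sard} limits the number of stalls. At the deepest level the algorithm takes ordinary \NSI{} steps and tests the stationarity criterion.

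\begin{algorithm}[htb!]
\caption{Accelerated \NSI}\label{alg2}
\begin{itemize}
\item[1.] Input: $X_1$, an accuracy $\epsilon>0$ and an integer $J\ge1$. Set $x_1=AX_1$ and $\zeta=\sqrt\epsilon/(16J+8)$.
\item[2.] For $\kappa=16,32,64,\dots$, perform the following \emph{stage}. Set
\[
B=17\kappa^{2/J},\qquad b=\big\lceil(\kappa B)^{1/(2J^2)}\big\rceil,\qquad T=b^{J^2},\qquad U_j=\zeta^2B^{J-j}\quad(0\le j\le J),
\]
and call $\Des(0,\varphi_0,x_1)$ with $\varphi_0=h+|\cdot-x_1|^2/(2\kappa)$.
\item[3.] $\Des(j,\varphi,a)$ for $j<J$: set $\psi=\varphi+\zeta^2|\cdot-a|^2/(2U_j)$ and $y=a$. While $\varphi(y)>\varphi(a)-U_j$, perform the following \emph{round}.
\begin{itemize}
\item[(a)] Execute $\Run(\psi,y,U_{j+1})$. If it succeeds, replace $y$ by its output. If it stalls, replace $y$ by $\Des(j+1,\psi,y)$.
\item[(b)] Evaluate $h(y)$. If $|y-x_1|>\kappa\zeta$, abandon the whole stage.
\end{itemize}
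When the loop ends, return $y$.
\item[4.] $\Des(J,\varphi,a)$: let $Z$ be a minimizer in \eqref{env} at $a$, and let $Z^+$ be its update \eqref{update}. If $\Delta(Z;Z^+)\le\epsilon$, stop the algorithm and output $Z$. Otherwise return $AZ^+$.
\end{itemize}
\end{algorithm}

Every function built in a stage is admissible, because its proximal coefficients add up to at most $1/\kappa+1/(B-1)\le1/8$.

\subsection{Convergence Analysis}

We treat a single run, then a single call, and finally the whole algorithm.

\begin{proposition}\label{run}
For admissible $\psi$, Algorithm~\ref{alg1} is well defined and uses $O(T\log(6T))$ thresholdings. If it stalls, then $y$ is an $(E,T,\Theta)$-trap of $\psi$.
\end{proposition}

\begin{proof}
Let $H_t=\psi(z_t)+|v_t|^2$. We show by induction that $H_t\le\psi(y)+2t\tau$ as long as the run has not succeeded. This holds at $t=0$. Assume it at time $t$. Every evaluated point has value greater than $\psi(y)-E$, so
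\begin{equation}\label{kin}
\psi(z_t)\le\psi(y)+E,\qquad |v_t|^2\le2E .
\end{equation}
Put $\pi(\theta)=e^\theta\chi(\theta)$. At each evaluated $\theta$ we have $\pi(\theta)\ge-3E$. In particular $\chi(\Theta)\ge-3E/(6T)=\chi(0)$, so the bisection can start. If an interval satisfies $\chi(\theta_+)\ge\chi(\theta_-)$, so does one of its halves. The bisection thus ends after $O(\log(6T))$ evaluations.

Let $s=\theta_+-\theta_-$ be the final length. By \eqref{maj} and \eqref{kin},
\[
e^s\pi(\theta_-)\le\pi(\theta_+)\le\pi(\theta_-)+s\ip{g_t}{v_t}+2Es^2 .
\]
Since $1\le(e^s-1)/s\le1+s$ and $\pi(\theta_-)\ge-3E$, it follows that $\ip{g_t}{v_t}\ge\pi(\theta_-)-5Es\ge\pi(\theta_-)-\tau$. That is,
\begin{equation}\label{search}
\psi(y_t)\le\psi(z_t)+\ip{g_t}{v_t}+2\tau .
\end{equation}
By \eqref{maj}, $\psi(z_{t+1})\le\psi(y_t)-|g_t|^2/4$. Also $|v_{t+1}|^2=|v_t|^2-\ip{g_t}{v_t}+|g_t|^2/4$. Adding these and using \eqref{search} gives $H_{t+1}\le H_t+2\tau$, which completes the induction.

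Suppose now that the run stalls, so that \eqref{kin} holds for all $t\le T$. We have $y_0=y$, since $v_0=0$. As $g_t=2(v_t-v_{t+1})$, any sum of consecutive $g_t$ has norm at most $4\sqrt{2E}\le6\sqrt E$. Next,
\[
|y_{t+1}-y_t|\le|g_t|/2+\Theta|v_{t+1}|\le5\Theta\sqrt E .
\]
Finally, $|g_t||v_t|\le8E$, so \eqref{search} gives $-E<\psi(y_t)-\psi(y)\le10E$. These are the conditions \eqref{trap}.
\end{proof}

\begin{proposition}\label{call}
The following hold in every stage.
\begin{itemize}
\item[(a)] If $\Des(j,\varphi,a)$ returns $y$, then $\varphi(y)\le\varphi(a)-U_j$.
\item[(b)] In a call with $j<J$, each completed round lowers $\psi(y)$ by at least $U_{j+1}$, and there are at most $B+1$ rounds. Each round starts within $\sqrt2\,U_j/\zeta$ of $a$ and within $\kappa\zeta$ of $x_1$.
\item[(c)] Every value taken by the variable $y$ in Step 3 satisfies $\varphi_0(y)\le h(x_1)$.
\end{itemize}
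\end{proposition}

\begin{proof}
We argue in the order of execution, assuming (a) for all earlier returns. The decrease in (b) then follows from (a) or from the definition of success. Since $\varphi\le\psi$ and $\varphi(a)=\psi(a)$, the loop ends after at most $\lceil U_j/U_{j+1}\rceil\le B+1$ rounds. At the start of a round, $\psi(y)\le\psi(a)$ gives
\[
\frac{\zeta^2}{2U_j}|y-a|^2\le\varphi(a)-\varphi(y)<U_j .
\]
The bound on $|y-x_1|$ is enforced by Step 3(b). This proves (b).

Let $(i,\varphi_i,a_i)$, $0\le i\le j$, be the arguments of the active calls. For $j<J$ we have
\[
\varphi_0(y)\le\psi(y)\le\varphi_j(a_j)\le\varphi_{j-1}(a_{j-1})\le\dots\le\varphi_0(a_0)=h(x_1),
\]
which is (c).

It remains to prove (a) for the next return. For $j<J$ it is the exit condition of the loop. Let $j=J$, and write $\varphi=h+Q$ and $a=a_J$. By (b), $|a_{i+1}-a_i|\le\sqrt2\,U_i/\zeta$. Summing a geometric series gives $|a-a_i|\le2U_i/\zeta$. Hence
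\[
|\nabla Q(a)|\le\frac{|a-x_1|}{\kappa}+\sum_{i<J}\frac{\zeta^2}{U_i}|a-a_i|\le(2J+1)\zeta=\frac{\sqrt\epsilon}8 .
\]
Suppose that the call returns $y=AZ^+$, and put $W=h(a)-h(y)$. By \eqref{sandwich} and $h(y)\le f(Z^+)$,
\[
W\ge\tfrac12|AZ-a|^2+\Delta(Z;Z^+)>\epsilon,\qquad
|y-a|^2\le2|AZ-a|^2+2|A(Z^+-Z)|^2\le4W .
\]
Therefore
\[
Q(y)-Q(a)\le\frac{\sqrt\epsilon}{8}\cdot2\sqrt W+\frac1{16}\cdot4W\le\frac W2 .
\]
We conclude that $\varphi(a)-\varphi(y)\ge W/2\ge\zeta^2=U_J$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For each $J\ge1$ there is a constant $C$, depending only on $J,m,n$ and the penalty family, such that the following holds for all $Y,\Omega,\lambda,\gamma,X_1$, all $\ell\ge0$ and all $\epsilon>0$. Algorithm~\ref{alg2} stops, and outputs an $\epsilon$-accurate stationary point $Z$ with $f(Z)\le f(X_1)$. Let $K$ be the number of thresholdings used, and let $\hat f\ge0$ be the smallest objective value of a matrix that they produce.
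\begin{itemize}
\item[(a)] In all cases,
\[
K\le C\Big(1+\frac{f(X_1)-\hat f}{\epsilon}\Big)^{\frac12+\frac5J}.
\]
\item[(b)] If $\|X-X_1\|_F\le R$ whenever $f(X)\le f(X_1)$, then also
\[
K\le C\Big(1+\frac{(1+\ell)R^2}{\epsilon}\Big)^{\frac14+\frac5{2J}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The cost of a stage.} Consider a call with $j<J$, and put $E=U_{j+1}$. It makes one recursive call for each stalled run. By Propositions~\ref{run} and~\ref{call}, the starting points of these runs are $(E,T,\Theta)$-traps of one function $\psi$, with values pairwise at least $E$ apart. They lie in a ball of radius
\[
\rho=\min\{\kappa\zeta,\ \sqrt2\,U_j/\zeta\}\le\sqrt{2\kappa U_j}=\sqrt{2\kappa BE}\le T\sqrt{2E}.
\]
Proposition~\ref{sard}, with $D=J^2$, bounds their number by $Cb\Theta$. The recursion has depth $J$, so a stage contains at most $C(b\Theta)^J$ calls. Apart from its recursive calls, each uses at most $CBT\Theta$ thresholdings. The choice of parameters gives
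\[
b\le C\kappa^{3/(2J^2)},\qquad T\le C\kappa^{1/2+1/J},\qquad \Theta\le C\log\kappa .
\]
The cost of the stage is therefore at most
\begin{equation}\label{stage}
C\,\kappa^{\frac3{2J}}\,\kappa^{\frac2J}\,\kappa^{\frac12+\frac1J}\,(\log\kappa)^{J+1}\le C\kappa^{\frac12+\frac5J}.
\end{equation}

\emph{The number of stages.} A stage that ends without output is either abandoned or sees its top call return. By Proposition~\ref{call}, it has then evaluated $h$ at a point $y$ such that either
\begin{equation}\label{exit1}
|y-x_1|>\kappa\zeta\quad\text{and}\quad h(x_1)-h(y)\ge\kappa\zeta^2/2,
\end{equation}
or
\begin{equation}\label{exit2}
h(x_1)-h(y)\ge U_0\ge\kappa^2\zeta^2 .
\end{equation}
In both cases $\kappa\le2(f(X_1)-h(y))/\zeta^2$. Since $h\ge0$, the algorithm stops. Moreover $h(y)\ge\hat f$, so the last stage has $\kappa\le\max\{16,\,4(f(X_1)-\hat f)/\zeta^2\}$. Summing \eqref{stage} over the doubling values of $\kappa$ proves (a). The output passes the test in Step 4, and Proposition~\ref{call}(c) gives $f(Z)\le h(a)\le h(x_1)\le f(X_1)$.

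For (b), put $R'=\sqrt{1+\ell}\,R$. Take $y$ as in \eqref{exit1} or \eqref{exit2}, and let $X$ be a minimizer in \eqref{env} at $y$. Then $f(X)\le h(y)\le f(X_1)$, so $|AX-x_1|\le R'$. Furthermore,
\[
f(X)+\tfrac12|AX-y|^2=h(y)\le h(x_1)\le f(X)+\tfrac12|AX-x_1|^2 .
\]
Thus $|y-x_1|\le2R'$ and $h(x_1)-h(y)\le R'^2/2$. Either of \eqref{exit1} and \eqref{exit2} now implies $\kappa\le2R'/\zeta$. Summing \eqref{stage} again proves (b).
\end{proof}

Taking $J\ge5/\eta$ gives the bounds announced in the introduction. The algorithm does not need to know $R$, $\hat f$ or $C$, and ties in the thresholding may be broken arbitrarily. Hard thresholding with $\nu=\ell=0$ is included.

\subsection{The Iteration without Momentum}

The order in \eqref{old} can also be improved for \NSI{} itself, even when its iterates diverge.

\begin{theorem}\label{plain}
Fix $m,n$, a number $\ell\ge0$, a semialgebraic penalty $P$ and a bound $M>0$. There are $\delta>0$ and $C$ such that, for every $\Omega$, $Y$ and $X_1$ with $\max\{\|\PO(Y)\|_F,\|X_1\|_F,f(X_1)\}\le M$, the iterates of \NSI{} satisfy
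\[
\min_{1\le k\le K}\Delta(X_k;X_{k+1})\le CK^{-1-\delta}\qquad\text{for all }K\ge1 .
\]
\end{theorem}

\begin{proof}
The argument occupies Section~\ref{sec6}.
\end{proof}

\section{Lower Bound Examples}\label{sec4}

Low-rank approximation with missing entries may have no minimizer, as a well known $2\times2$ example shows~\cite{GG}. A bidiagonal extension of that example places all accurate stationary points with small objective value far from the start. The hypotheses below hold for MC+, SCAD and the rank penalty.

\begin{theorem}\label{lower}
Let $P$ be concave and nondecreasing, with $P(0)=0$ and $P(\sigma)=p>0$ for $\sigma\ge\sigma_0$. For every $n\ge2$ and $\ell\ge0$ there are an $n\times n$ instance, a starting point $X_1$ and a constant $c>0$ such that the following hold for all small $\epsilon$.
\begin{itemize}
\item[(a)] Every $\epsilon$-accurate stationary point $X$ with $f(X)\le f(X_1)$ has $\|X-X_1\|_F\ge c\,\epsilon^{-\frac12+\frac1{n+1}}$.
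\item[(b)] \NSI{} needs at least $c\,\epsilon^{-1+\frac2{n+1}}$ iterations to reach an $\epsilon$-accurate stationary point.
\end{itemize}
\end{theorem}

\begin{proof}
Observe only the entries $Y_{ii}=L$ and $Y_{i+1,i}=0$, where $L/2>\max\{\sigma_0,\sqrt{2p+2}\}$. Let $(X_1)_{ij}=Lw^{j-i}$. This matrix has rank one, and $f(X_1)=p+s$ with $s=(n-1)L^2/(2w^2)$. We take $w$ large, so that $s\le1$ is as small as needed below.

Suppose that $f(X)\le p+s$. Then $X_{ii}\ge L/2$ for all $i$, so $\sigma_1(X)>\sigma_0$ and
\[
\tfrac12\|\PO(X-Y)\|_F^2+P(\sigma_2(X))\le s .
\]
Concavity and monotonicity give $P(t)\ge P(1)\min\{t,1\}$, with $P(1)>0$. For small $s$ it follows that $\sigma_2(\widetilde X)\le s/P(1)+\sqrt{2s}$. The same lower bound on $P$ shows that, for small $\sigma$, the only minimizer of $\frac{1+\ell}2(t-\sigma)^2+P(t)$ over $t\ge0$ is $t=0$. By the Wielandt--Hoffman inequality, $\sigma_i(X^+)$ solves this scalar problem with $\sigma=\sigma_i(\widetilde X)$; see \cite[Proposition~1]{MSW}. Thus $X^+$ has rank at most one if $s$ is small enough. As $f(X^+)\le p+s$, its diagonal entries are also at least $L/2$.

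Put $\beta_i=X^+_{i+1,i}$ and $r=\|X^+\|_F$. Since $X^+$ has rank one,
\[
X^+_{1n}\prod_{i<n}\beta_i=\prod_iX^+_{ii}\ge(L/2)^n,
\qquad\text{and so}\qquad \sum_i\beta_i^2\ge c\,r^{-2/(n-1)} .
\]
Consider the rank one matrices $Z(t)_{ij}=e^{t(j-i)}X^+_{ij}$. Near $t=0$ their penalty and their diagonal are constant, so the derivative of $f(Z(t))$ at $t=0$ is $-\sum_i\beta_i^2$. Since $t=0$ minimizes $F_\ell(Z(t);X)$,
\[
\sum_i\beta_i^2=\ip{A(X^+-X)}{A\dot Z(0)}\le\sqrt{2\Delta(X;X^+)}\,\sqrt{1+\ell}\;n\,r .
\]
Hence $\Delta(X;X^+)\le\epsilon$ forces $r\ge c\,\epsilon^{-(n-1)/(2n+2)}$. The observed parts of $X$ and $X^+$ are bounded, and their unobserved parts differ by at most $\sqrt{2\epsilon}$. This proves (a).

For \NSI, \eqref{sandwich} and the Cauchy--Schwarz inequality give $\|\PO^\perp(X_k-X_1)\|_F\le\sqrt{2kf(X_1)}$, while $\PO(X_k)$ stays bounded. So $\|X_k-X_1\|_F\le C\sqrt k$, and (b) follows from (a).
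\end{proof}

By part (b), the exponent in Theorem~\ref{plain} satisfies $\delta\le2/(n-1)$ for these penalties, once $M$ is large. For $n\ge4$ and large $J$, Algorithm~\ref{alg2} is faster than \NSI{} on this instance by a power of $1/\epsilon$. By part (a), no method that moves a bounded distance per thresholding, and ends with an objective value at most $f(X_1)$, can have an exponent below $1/2$ in all dimensions. This is a lower bound for such methods only, and not for arbitrary algorithms.

\section{Conclusions and Discussions}\label{sec5}

For matrices of a given size, stationary points of \eqref{prob} can be computed by spectral thresholding with nearly the exponents of accelerated convex optimization, uniformly over the data and the tuning parameters. The original iteration gains only a dimension-dependent power over \eqref{old}. Three questions remain.
\begin{itemize}
\item \emph{The constant.} It comes from the number of monotone pieces in (D2), and may grow very quickly with $m$, $n$ and $J$. At moderate accuracy \eqref{old} may well be the smaller bound.
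\item \emph{The loss $\eta$.} Both the nested averages and the recursion have fixed depth. We do not know whether $O(\epsilon^{-1/2})$ thresholdings suffice.
\item \emph{Large problems.} The extrapolated points combine many earlier thresholded matrices. Their rank can grow, which weakens the sparse plus low-rank structure that makes the decompositions in~\cite{MSW} cheap. We have counted thresholdings and make no claim about running times.
\end{itemize}

\section{Appendix}\label{sec6}

\subsection{Proof of Theorem~\ref{plain}}

It suffices to treat one $\Omega$. Identify $Y$ with $\PO(Y)$, and write $h_Y$ and $G_Y$ for the objects in \eqref{env}. Constants may depend on $m,n,\ell,P$ and $M$, but not on $Y$ or $X_1$. Put
\[
x_k=AX_k,\qquad r_k=|x_k|,\qquad d_k=|x_{k+1}-x_k|,\qquad u_k=h_Y(x_k)\in[0,M].
\]
By \eqref{majh}, $u_k-u_{k+1}\ge d_k^2/2$. In particular $d_k\le\sqrt{2M}$.

\emph{Step 1: an integral bound.} For $\rho,\tau>0$ and $u\in[0,M]$, let
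\[
s(u)=\inf\{\rho|g|:\ |x|\le\rho,\ |Y'-Y|\le\tau,\ h_{Y'}(x)=u,\ g\in G_{Y'}(x)\},\qquad q_{\rho,\tau}(u)=\frac1{s(u)+\tau}.
\]
Set $q_{\rho,\tau}(u)=0$ if the set is empty or $u\notin[0,M]$. Where the set is nonempty, select $x,Y',g$ and a corresponding minimizer $Z$ semialgebraically, with $\rho|g|\le s(u)+\tau$. Inequality \eqref{majh} holds jointly in $(x,Y')$, by the same proof, with gradient $(g,\,Y'-\PO(Z))$. The second component has norm at most $\sqrt{2M}$. The argument for \eqref{chain} thus gives $1\le|g||\dot x|+\sqrt{2M}\,|\dot Y'|$ at all but finitely many $u$. Hence $q_{\rho,\tau}\le|\dot x|/\rho+\sqrt{2M}\,|\dot Y'|/\tau$, and (D2) yields
\begin{equation}\label{int}
\int q_{\rho,\tau}\le C\qquad\text{for all $\rho$, $\tau$ and $Y$}.
\end{equation}

\emph{Step 2: a length bound.} This is a weighted form of a standard argument~\cite{ABS,Josz}. Let $w:[0,M]\to[0,\infty)$ be monotone on each of the intervals cut out by at most $N$ points. Let $b_k>0$ be weights on a range $k_0\le k\le k_1$, with $b_{k+1}\le2b_k$. Suppose that $d_k\le b_k$ and $b_kd_kw(u_k)\ge1$ on this range. We claim that $a_k=d_k/b_k$ satisfies
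\begin{equation}\label{len}
\sum_{k=k_0}^{k_1}a_k\le16\int_0^Mw+4N+2 .
\end{equation}
The $u_k$ decrease strictly. So, with at most $2N+1$ exceptions, $k<k_1$ and $w$ is monotone on $[u_{k+1},u_k]$. For such $k$,
\[
I_k:=\int_{u_{k+1}}^{u_k}w\ge\frac{d_k^2}{2\max\{b_kd_k,\,b_{k+1}d_{k+1}\}}\ge\frac{a_k^2}{8(a_k+a_{k+1})}.
\]
Therefore $a_k\le8I_k+(a_k+a_{k+1})/4$. Summing, and using $a_k\le1$ for the exceptions, proves \eqref{len}.

\emph{Step 3: comparing large spheres.} For $r>0$, let $\Lambda_r$ consist of the auxiliary point $(0,-1,0)$ and all triples $(Y',h_{Y'}(x),r|g|)$ with
\[
|Y'|\le M,\qquad |x|=r,\qquad h_{Y'}(x)\le M,\qquad g\in G_{Y'}(x),\qquad r|g|\le1 .
\]
These sets lie in one compact box. For each $z$ in the box, $\operatorname{dist}(z,\Lambda_r)$ is a bounded semialgebraic function of $r$, so it converges as $r\to\infty$. The distance functions are $1$-Lipschitz in $z$, so the convergence is uniform. It follows that
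\[
\omega(\rho)=\sup_{r\ge\rho}\ \sup_{z\in\Lambda_r}\operatorname{dist}(z,\Lambda_\rho)
\]
tends to zero. A semialgebraic function that tends to zero does so at a polynomial rate. Hence there is an $\alpha>0$ with $\omega(\rho)<\rho^{-\alpha}$ for all large $\rho$.

\emph{Step 4: confinement.} Take $\rho$ large enough for Step 3, and larger than $1$, $\sqrt{2M}$ and $\sqrt{1+\ell}\,M$. Put $\tau=\rho^{-\alpha}$, and suppose that
\begin{equation}\label{contra}
d_k\ge\tau/\rho\qquad(1\le k\le K).
\end{equation}
Write $q=q_{\rho,\tau}$ and $w(u)=1+3\sup_{|u'-u|\le\tau}q(u')$. By (D2), both functions have a bounded number of monotone pieces. At distance greater than $\tau$ from the cut points of $q$, the supremum is at most $q(u-\tau)+q(u+\tau)$. The remaining $u$ form a set of measure at most $C\tau$, and $q\le1/\tau$ everywhere. Thus \eqref{int} gives $\int_0^Mw\le C$.

Let $k\le K$ satisfy $r_k\ge\rho$, and put $\xi=r_kd_k\ge\tau$. We claim that $\xi\,w(u_k)\ge1$. This is clear if $\xi>1$. Otherwise $(Y,u_k,\xi)\in\Lambda_{r_k}$, so some $(Y',u',\xi')\in\Lambda_\rho$ lies at distance less than $\tau$ from it. As $\tau<1$, this is not the auxiliary point. Hence $1/q(u')\le\xi'+\tau\le3\xi$, which proves the claim.

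Apply \eqref{len} with $b_k=r_k$ to a maximal range of indices $k\le K$ on which $r_k\ge\rho$. Since $r_1<\rho$, the first index of the range has $r_k\le2\rho$. Also $r_{k+1}\le r_ke^{a_k}$. We conclude that $r_k\le\rho':=C_1\rho$ for all $k\le K$, with a constant $C_1\ge1$.

\emph{Step 5: conclusion.} By \eqref{contra} and the definition of $q_{\rho',\tau}$, we have $1/q_{\rho',\tau}(u_k)\le\rho'd_k+\tau\le2\rho'd_k$ for $k\le K$. Apply \eqref{len} again, now with $b_k=\rho'$ and $w=2q_{\rho',\tau}$. This gives $\sum_{k\le K}d_k\le C\rho$. So \eqref{contra} implies $K\le C_2\rho^{2+\alpha}$.

For large $K$, choose $\rho=(K/(2C_2))^{1/(2+\alpha)}$. Then \eqref{contra} must fail, and
\[
\min_{k\le K}d_k^2\le CK^{-1-\delta},\qquad \delta=\frac\alpha{2+\alpha}.
\]
If $\nu=0$, then $\Delta(X_k;X_{k+1})=d_k^2/2$. If $\nu>0$, strong convexity makes the minimizer in \eqref{env} a $(\sqrt{1+\ell}/\nu)$-Lipschitz function of $x$. Then $\Delta(X_{k+1};X_{k+2})\le Cd_k^2$, and we use the last display with $K-1$ in place of $K$. Bounded values of $K$ are covered by \eqref{old}. \qed

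\end{document}
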